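# LIMITS OF EXPONENTIAL CONVERGENCE IN EXPECTED RESIDUAL MINIMIZATION FOR AFFINE STOCHASTIC MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Lin and Yang gave an exponential bound on the failure probability of randomized quasi-Monte Carlo approximations to the expected residual minimization problem of a stochastic mixed variational inequality. We study how far any choice of scenarios can improve it. The problems are normalized, strongly monotone and affine in $n\le 2d$ variables, with Lipschitz dependence on uniform noise in $[0,1]^d$. The sampling rules have $N\ge n$ nodes and nonnegative weights, and do not depend on the problem. We bound the least error attainable with failure probability $\beta\le1/2$ from both sides, with absolute constants. The bounds match if $N\ge e^d$ or $\beta\ge e^{-N}$, and they always agree within a factor $O(\sqrt{\ln(ed)})$. For $N\ge e^d$ the least error has order $d^{-1/2}N^{-1/d}(\sqrt\tau+\tau)$, where $\tau=\min\{d,(n+\ln(1/\beta))/N\}$. For $N$ polynomial in $d$, plain Monte Carlo has optimal order at every confidence level. When $n=2d$, the lower bounds hold for one fixed affine mapping, and only the smooth convex mixed term varies.

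**Key words:** *stochastic mixed variational inequality, expected residual minimization, randomized quasi-Monte Carlo method, exponential convergence, lower bound.*

**Mathematics Subject Classification:** *90C15, 90C33, 65C05*

## 1 Introduction

Fix a nonempty closed convex set $S\subseteq\mathbb R^n$, a convex function $g:\mathbb R^n\to\mathbb R$, and a mapping $f(x,\xi)$ that depends on a random vector $\xi$. The stochastic mixed variational inequality problem (SMVIP) asks for $x\in S$ with
$$\langle f(x,\xi),y-x\rangle+g(y)-g(x)\ge0\qquad\forall y\in S,\ \text{a.e. }\xi .$$
Different scenarios usually have different solutions. Chen, Lin and Yang [3] therefore adopted the expected residual minimization (ERM) approach of [4, 13]. With regularization parameter $1$, their model is
$$\min_{x\in S}\ \theta(x):=E[r(x,\xi)],\qquad r(x,\xi):=\max_{y\in S}\Big\{\langle f(x,\xi),x-y\rangle+g(x)-g(y)-\tfrac12\|x-y\|^2\Big\}.\tag{1.1}$$

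They replace the expectation by an average over quasi-Monte Carlo points. For randomized points, [3, Theorem 4.4] states that an error larger than $\epsilon$ has exponentially small probability. Under further assumptions, [3, Remark 4.5] gives a sample size of order $\epsilon^{-2}[n\ln(1/\epsilon)+\ln(1/\beta)]$ for failure probability $\beta$, apart from problem constants. These estimates rest on [7, 17] and have the same form as those for independent sampling. They do not tell us what well-chosen points can achieve.

We study this question for strongly monotone affine problems with noise uniform on $[0,1]^d$. Let $\epsilon^*$ be the least error in the ERM solution that a rule with $N$ nodes can guarantee with probability $1-\beta$ (see Assumption 1.1 and Definition 1.2). Put
$$k:=\min\{d,\ln(eN)\},\quad b:=\ln\frac{ed}{k},\quad \gamma:=1+\frac kb,\quad \tau:=\min\Big\{d,\frac{n+\ln(1/\beta)}N\Big\}.\tag{1.2}$$
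For $n\le2d$, $N\ge n$ and $0\le\beta\le1/2$, we prove that
$$c\,N^{-2/d}\,\tau\,\frac{b+\tau}{k+b+\tau}\ \le\ (\epsilon^*)^2\ \le\ C\,N^{-2/d}\,\tau\,\frac{b+b\tau}{k+b+b\tau},\tag{1.3}$$
where $c,C>0$ are absolute constants. The two sides match when $N\ge e^d$, when $\beta\ge e^{-N}$, and when $N$ is polynomial in $d$. Elsewhere a factor of at most $C\sqrt b$ in $\epsilon^*$ remains open.

The closest earlier results concern numerical integration. For scalar Lipschitz integrands, Kunsch and Rudolf [11] found the optimal error $N^{-1/d}\min\{1,\sqrt{\ln(1/\beta)/N}\}$. Their lower bound covers adaptive algorithms as well, but their constants depend on $d$. That formula stops changing at $\beta=e^{-N}$. By (1.3), for $N\ge e^d$ there is a further range $N\le\ln(1/\beta)\le dN$. In this range the optimal error is *linear* in $\ln(1/\beta)$, and it grows by a factor of order $d$.

The quantity $\gamma$ comes from the preasymptotic approximation numbers of Kühn, Mayer and Ullrich [10]. Krieg [8] turns such numbers into mean-square upper bounds for integration. Mean-square estimates imply neither side of (1.3). To our knowledge, no matching bounds that are uniform in both the dimension and the confidence level have been published, even for scalar Lipschitz integrands.

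Section 2 reduces the problem to cubature and shows that the mixed term can encode any Lipschitz integrand. Section 3 constructs the sampling rules. Section 4 proves the lower bounds and (1.3).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

**Assumption 1.1.** The law $\mu$ of $\xi$ is uniform on $\Xi=[0,1]^d$, and $f(x,\xi)=Mx+q(\xi)$. Here $\langle Mx,x\rangle\ge\|x\|^2$ for all $x$, $\|M\|\le2$, and $q:\Xi\to\mathbb R^n$ is $1$-Lipschitz.

**Definition 1.2.** An *$N$-node rule* is a random probability measure $Q=\sum_{i=1}^Nw_i\delta_{\xi^i}$ on $\Xi$, with $w_i\ge0$. Its law may depend on $n,d,N,\beta$, but not on $(f,g,S)$. Write
$$\nu(F):=\int F\,dQ-\int F\,d\mu,\qquad \theta^Q(x):=\int r(x,\xi)\,Q(d\xi).$$
Let $x^*$ and $x^Q$ minimize $\theta$ and $\theta^Q$ on $S$. Then $\epsilon^*=\epsilon^*(n,d,N,\beta)$ is the infimum of all $\epsilon$ for which some $N$-node rule satisfies $P\{\|x^Q-x^*\|>\epsilon\}\le\beta$ for every $(f,g,S)$ obeying Assumption 1.1.

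This definition includes Monte Carlo sampling, Latin hypercubes, scrambled nets and shifted lattices.

## 2 ERM Solutions and Cubature Errors

The restricted proximal map $p_g(z):=\arg\min_{y\in S}\{g(y)+\frac12\|y-z\|^2\}$ is nonexpansive. The maximum in (1.1) is attained only at $y=p_g(x-f(x,\xi))$. Hence $r_0(x,\xi):=r(x,\xi)-g(x)$ is differentiable in $x$, and, as in [3, (3.4)],
$$\nabla_xr_0(x,\xi)=f(x,\xi)+(M^T-I)\big(x-p_g(x-f(x,\xi))\big).\tag{2.1}$$

**Proposition 2.1.** *Under Assumption 1.1, $x^*$ and $x^Q$ exist and are unique. There is a $1$-Lipschitz map $F:\Xi\to\mathbb R^n$, independent of $Q$, such that $\|x^Q-x^*\|\le3\|\nu(F)\|$.*

*Proof.* The function $r_0(\cdot,\xi)$ is a maximum of quadratics with Hessian $M+M^T-I\succeq I$. It is therefore strongly convex with modulus $1$ (compare [1]), which gives existence and uniqueness.

Put $F:=\frac13\nabla_xr_0(x^*,\cdot)$. Since $\|(M-I)x\|^2\le3\|x\|^2$, formula (2.1) shows that $F$ is $1$-Lipschitz. Adding the optimality conditions at $x^*$ and $x^Q$ and using strong convexity, we get
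$$\|x^Q-x^*\|^2\le\langle3\nu(F),x^*-x^Q\rangle.\qquad\square$$

The next result is a converse. In part (ii) the mapping $f$ is fixed, and the whole difficulty enters through the proximal map of $g$.

**Proposition 2.2.** *Let $F:\Xi\to\mathbb R^m$ be $1$-Lipschitz, and let $S=\mathbb R^n$.*

(i) *If $m\le n$, $g=0$ and $f(x,\xi)=x-(F(\xi),0)$, then $\|x^Q-x^*\|=\|\nu(F)\|$.*

(ii) *Let $m=d$, $n=2d$ and $f(x,\xi)=2x-(\xi,0)$. For every $\delta>0$ there is a Lipschitz function $g\in C^\infty(\mathbb R^n)$ with $0\preceq\nabla^2g\preceq I$ such that, for all $Q$,*
$$\|x^Q-x^*\|\ge\tfrac1{20}\|\nu(F)\|-\delta .$$

*Proof.* In (i) we have $r=\frac12\|f\|^2$, and the claim follows.

For (ii), put $\hat\xi:=(\xi,0)$, $z_\xi:=\frac12(\xi,F(\xi))$ and $\chi(y,u):=\frac12(\|y\|^2-\|u\|^2)$ for $y,u\in\mathbb R^d$. Define the convex Lipschitz function
$$g_1(z):=\max_{\xi\in\Xi}\{\chi(z_\xi)+\langle\nabla\chi(z_\xi),z-z_\xi\rangle\}.$$
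Because $F$ is $1$-Lipschitz,
$$\chi(z_{\xi'})-\chi(z_\xi)-\langle\nabla\chi(z_\xi),z_{\xi'}-z_\xi\rangle=\chi(z_{\xi'}-z_\xi)\ge0 .$$
Thus $\nabla\chi(z_\xi)\in\partial g_1(z_\xi)$. Since $z_\xi+\nabla\chi(z_\xi)=\hat\xi$, we have $p_{g_1}(\hat\xi)=z_\xi$.

The map $p_{g_1}$ is the gradient of a convex function, and $z-p_{g_1}(z)$ is bounded. Mollify $\frac12(I+p_{g_1})$ with a kernel supported in the ball of radius $\delta$. The result is a gradient $\nabla\Phi$, where $\Phi\in C^\infty$, $\frac12I\preceq\nabla^2\Phi\preceq I$, and $z-\nabla\Phi(z)$ is bounded. The second block of $\nabla\Phi(\hat\xi)$ is within $\delta$ of $F(\xi)/4$.

By strong monotonicity, there is a point $z_0$ with $z_0+\nabla\Phi(z_0)=E[\hat\xi+\nabla\Phi(\hat\xi)]$. Using the convex conjugate $\Phi^*$, set
$$g(x):=\Phi^*(x+\nabla\Phi(z_0))-\tfrac12\|x\|^2 .$$
This function has the stated regularity. It also satisfies $\nabla g(0)=z_0$ and $p_g=\nabla\Phi-\nabla\Phi(z_0)$. By (2.1),
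$$\nabla_xr(x,\xi)=\nabla g(x)+3x-\hat\xi-\nabla\Phi(\hat\xi-x)+\nabla\Phi(z_0).$$
Hence $\nabla\theta(0)=0$, so $x^*=0$. The second block gives $\|\nabla\theta^Q(0)\|\ge\frac14\|\nu(F)\|-2\delta$. The claim follows because $\nabla\theta^Q$ is $5$-Lipschitz and vanishes at $x^Q$. $\square$

**Remark 2.3.** The problems in (ii) meet the smoothness, Lipschitz and calmness hypotheses of [3]. By strong convexity, they also meet the regularity condition in [3, Remark 4.5], and their stationary points are their minimizers.

The requirement that the rule does not depend on the problem cannot be dropped. By Proposition 2.1 and Carathéodory's theorem, each single problem is solved exactly by some rule with $n+1$ nodes.

## 3 Quasi-Monte Carlo Rules

For $F:\Xi\to\mathbb R$, let $\tilde F(x):=F(|2x_1-1|,\dots,|2x_d-1|)$, extended periodically from $[0,1]^d$. Denote the Fourier coefficients of $\tilde F$ by $\hat F(h)$, $h\in\mathbb Z^d$. This change of variables preserves $\mu$. If $F$ is $1$-Lipschitz, then $\tilde F$ is $2$-Lipschitz, so
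$$\sum_h\|h\|^2|\hat F(h)|^2\le\pi^{-2}.\tag{3.1}$$

We first show that a Lipschitz function with almost no low frequencies has small exponential tails. The smoothing step is the Maurey–Pisier argument [15].

**Lemma 3.1.** *Let $1\le J\le d$. Suppose that $H:\Xi\to\mathbb R$ is $1$-Lipschitz, has mean zero, and satisfies $\sum_{\|h\|^2\le J}|\hat H(h)|^2\le e^{-2d}$. Then*
$$\mu\{|H|>u/\sqrt J\}\le10e^{-u/32}\qquad(u>0).$$
*Consequently, $\int e^{aH}d\mu\le e^{Ca^2/J}$ for $|a|\le c\sqrt J$.*

*Proof.* Since $|H|\le\sqrt d$, we need only consider $1\le u\le d$. Let $Z$ be standard Gaussian in $\mathbb R^d$. Put $\sigma^2:=u/J$ and $H_\sigma(x):=E\tilde H(x+\sigma Z)$.

Write $\tilde H(x+\sigma Z)-\tilde H(x)$ as an integral along the segment. Jensen's inequality and translation invariance on the torus give
$$\int e^{a(H_\sigma-\tilde H)}d\mu\le\int Ee^{a\sigma\langle\nabla\tilde H(x),Z\rangle}\mu(dx)\le e^{2a^2\sigma^2}\qquad(a\in\mathbb R).$$
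Therefore $|H_\sigma-\tilde H|>u/(2\sqrt J)$ on a set of measure at most $2e^{-u/32}$.

Next, by (3.1),
$$\int H_\sigma^2\,d\mu=\sum_he^{-4\pi^2\sigma^2\|h\|^2}|\hat H(h)|^2\le e^{-2d}+e^{-u}/J .$$
So $|H_\sigma|>u/(2\sqrt J)$ on a set of measure at most $4de^{-2d}+4e^{-u}\le8e^{-u}$. This proves the tail bound. The last assertion follows by expanding the exponential. $\square$

With $\gamma$ as in (1.2), define
$$\Psi(t):=\min\big\{\sqrt t,\ (\sqrt t+t)/\sqrt\gamma\big\}.$$
At moderate confidence we use random lattices with a screened generator, as in [9], together with the tent transformation [5]. At very high confidence we use independent points conditioned on an event of probability at least $1/2$.

**Lemma 3.2.** *Let $t>0$, let $N_0$ be a positive integer with $\ln(eN_0)\ge k$, and put $L:=tN_0$. There are a number $0<\epsilon\le C\Psi(t)$ and an equal-weight rule with at most $N_0$ nodes such that*
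$$E\,e^{L\nu(F)/\epsilon}\le e^L\quad\text{for every $1$-Lipschitz }F:\Xi\to\mathbb R.\tag{3.2}$$

*Proof.* The measure $\mu$ is a $1$-Lipschitz image of the standard Gaussian measure. By Gaussian concentration, $N_0$ independent uniform nodes satisfy
$$E\,e^{a\nu(F)}\le e^{a^2/N_0}\qquad(a\in\mathbb R).\tag{3.3}$$
This gives (3.2) with $\epsilon=\sqrt t$. It remains to obtain $\epsilon\le C(\sqrt t+t)/\sqrt\gamma$ when $\gamma$ exceeds a large absolute constant $\gamma_0$.

Let $J:=\delta k/b$, where $\delta\in(0,1)$ is a small absolute constant. Let $D$ be the number of $h\in\mathbb Z^d$ with $\|h\|^2\le J$. With $x:=J/(2d)$,
$$D\le x^{-J}\Big(\frac{1+x}{1-x}\Big)^d\le\Big(\frac{ed}J\Big)^{3J}\le\exp\big(3\delta(2+\ln(1/\delta))k\big).$$
Also $\ln(ed)=b+\ln k\le k/(\gamma_0-1)+\ln k$, and $k\ge\gamma_0-1$. Choosing first $\delta$ and then $\gamma_0$, we may assume that
$$1\le J\le d,\qquad J\asymp\gamma,\qquad d\le N_0^{1/50},\qquad D\le N_0^{1/50},$$
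and that $N_0$ exceeds any prescribed absolute constant.

*Case 1: $L\le\sqrt{N_0}$.* Take a prime $p\in[2dD,4dD]$. Choose $z\in\{0,\dots,p-1\}^d$ uniformly, subject to
$$\langle h,z\rangle\not\equiv0\pmod p\quad\text{whenever }0<\|h\|^2\le J .$$
At least half of all $z$ qualify. For every $h\ne0$ we then have
$$P\{\langle h,z\rangle\equiv0\ (\mathrm{mod}\ p)\}\le\frac{2\|h\|^2}{pJ}.$$
Indeed, the probability is zero if $\|h\|^2\le J$, and it is at most $2/p$ if $h\not\equiv0\pmod p$. In the remaining case $\|h\|^2\ge p^2\ge pJ$.

Let $\Delta$ be an independent uniform shift, and put
$$Y:=\frac1p\sum_{i=0}^{p-1}\tilde F(iz/p+\Delta)-\int F\,d\mu .$$
Then $EY=0$ and $|Y|\le\sqrt d$. Parseval's identity and (3.1) give $EY^2\le1/(pJ)$.

Average $N_1:=\lfloor N_0/p\rfloor$ independent copies of this lattice rule. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$E\,e^{a\nu(F)}\le e^{2a^2/(N_0J)}\qquad\text{if }0\le a\sqrt d\le N_1 .$$
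The choice $a=\sqrt{LN_0J/2}$ is allowed, because $a\sqrt d\le dN_0^{3/4}\le N_1$. This gives (3.2) with $\epsilon=\sqrt{2t/J}$.

*Case 2: $L>\sqrt{N_0}$.* We may assume that $F$ has mean zero. The vectors $(\hat F(h))_{\|h\|^2\le J}$ of such functions lie in a ball of radius $\sqrt d$ in a real space of dimension at most $D$. Take a maximal $e^{-d}$-separated set of these vectors, and one function for each of its members. This yields a family $\mathcal F$ of $1$-Lipschitz functions with $\ln|\mathcal F|\le CdD$. Every $F$ can be written as $F=F'+2H$, where $F'\in\mathcal F$ and $H$ satisfies the hypotheses of Lemma 3.1.

By (3.3), with probability at least $1/2$ an independent sample of size $N_0$ satisfies
$$|\nu(F')|\le C\sqrt{dD/N_0}\quad\text{for all }F'\in\mathcal F.$$
Our rule is the sample conditioned on this event. Conditioning at most doubles the expectation of a nonnegative variable. Hence Lemma 3.1 gives
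$$E\,e^{a\nu(F)}\le2\exp\Big(Ca\sqrt{\frac{dD}{N_0}}+\frac{Ca^2}{N_0J}\Big)\qquad(0\le a\le cN_0\sqrt J).$$

Take $\epsilon=A(\sqrt t+t)/\sqrt J$ and $a=L/\epsilon$. Then $a\le N_0\sqrt J/A$ and $a^2/(N_0J)\le L/A^2$. Since $JdD\le L$, we also have $a\sqrt{dD/N_0}\le L/A$. As $\ln2\le L/2$, a large absolute constant $A$ gives (3.2). $\square$

**Theorem 3.3.** *For all $d,N\ge1$ and $\ell>0$, there is an equal-weight rule with at most $N$ nodes such that every $1$-Lipschitz $F:\Xi\to\mathbb R$ satisfies*
$$P\{\nu(F)>CN^{-1/d}\Psi(\ell/N)\}\le e^{-\ell}.$$

*Proof.* Put $s:=\max\{1,\lfloor N^{1/d}/e\rfloor\}$ and $N_0:=\lfloor N/s^d\rfloor$. Then
$$s\ge N^{1/d}/(2e),\qquad N/2\le s^dN_0\le N,\qquad \ln(eN_0)\ge k.$$
Divide $\Xi$ into $s^d$ equal cubes. In each one, place an independent rescaled copy of the rule of Lemma 3.2, with $t=\ell/N$.

The total error is $s^{-d-1}$ times a sum of $s^d$ independent errors, each satisfying (3.2). With $L':=s^dL\ge\ell/2$, we obtain $E\exp(L's\nu(F)/\epsilon)\le e^{L'}$. Markov's inequality now gives $P\{\nu(F)>3\epsilon/s\}\le e^{-2L'}\le e^{-\ell}$. $\square$

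**Remark 3.4.** For uniform noise on $\Xi$, Theorem 3.3 also sharpens the uniform gradient estimate [3, Lemma 4.3], without any convexity. Let $X$ have diameter $D_X$. Suppose that $\nabla_xr$ is $\varrho$-Lipschitz in $\xi$ and $L_X$-Lipschitz in $x\in X$. For $\delta>0$, take $\ell=n\ln(5+10D_XL_X/\delta)+\ln(1/\beta)$. A union bound over a $(\delta/L_X)$-net of $X$ and a $\frac12$-net of the unit sphere gives
$$\sup_{x\in X}\|\nabla\theta^Q(x)-\nabla\theta(x)\|\le2\delta+C\varrho N^{-1/d}\Psi(\ell/N)$$
with probability at least $1-\beta$.

## 4 Limits of Exponential Convergence

Following Bakhvalov [2], we prove the lower bounds by averaging over integrands. The first bound uses a truncated Gaussian field, and the second uses a random covering. For the Cameron–Martin formula, the Sudakov–Fernique inequality and Gaussian concentration, see [12].

Fix a smooth function $\phi$ that is positive on $(-\frac12,\frac12)$, vanishes elsewhere, and has $\int\phi^2=1$. Define
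$$v_1(x):=\phi(\cdot-x)\in L^2(\mathbb R),\qquad \kappa(x-y):=\langle v_1(x),v_1(y)\rangle.$$
Then $\kappa$ is smooth, is positive on $(-1,1)$, and vanishes elsewhere. Moreover $1-\kappa(x)^2\asymp x^2$ on $[-1,1]$. Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^d$ with kernel
$$K(x,y):=\prod_{i=1}^d\kappa(x_i-y_i)^2 .$$

The next lemma provides an element of $\mathcal H$ that separates the nodes from the uniform measure. It uses the square structure of the kernel, as in [6]; see [14] and its references for recent deterministic lower bounds of a related kind. The eigenvalue count is that of Schumacher's coding theorem [16].

**Lemma 4.1.** *For all $d,N\ge1$ there is a scale $0<\lambda\le CN^{1/d}\sqrt{\gamma/d}$ with the following properties, where $\mu_\lambda$ is the uniform law on $\lambda\Xi$.*

(i) *$\iint K\,d\mu_\lambda\,d\mu_\lambda\le e^d/N$.*

(ii) *For any $N$ points of $\mathbb R^d$, there is $\varphi\in\mathcal H$ that equals $1$ at these points and satisfies*
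$$0\le\varphi\le1,\qquad\|\nabla\varphi\|\le C,\qquad\|\varphi\|_{\mathcal H}^2\le N,\qquad\int\varphi\,d\mu_\lambda\le\tfrac12 .$$

*Proof.* Put $v(x):=v_1(x_1)\otimes\cdots\otimes v_1(x_d)$. This is a unit vector, and
$$\|v(x)-v(y)\|^2\le2\sum_i(1-\kappa(x_i-y_i))\le C\|x-y\|^2.$$
Let $\Pi$ be the orthogonal projection onto the span of the values of $v$ at the given points. Set $\varphi(x):=\|\Pi v(x)\|^2$.

Then $\varphi(x)$ is the Hilbert–Schmidt inner product of $\Pi$ with $v(x)\otimes v(x)$, and $v\otimes v$ is a feature map for $K$. Hence $\|\varphi\|^2_{\mathcal H}\le\operatorname{rank}\Pi\le N$. The pointwise assertions in (ii) are clear.

It remains to choose $\lambda$. We have
$$\int\varphi\,d\mu_\lambda=\operatorname{tr}(\Pi T^{\otimes d}),\qquad T:=\int_0^1v_1(\lambda x)\otimes v_1(\lambda x)\,dx.$$
The operator $T$ is positive and has trace $1$. Write its largest eigenvalue as $1-\eta$. The Schur test for the kernel $\kappa(\lambda(x-y))$ gives $1-\eta\le2/\lambda$. Also
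$$\eta\le1-\operatorname{tr}T^2=\int_0^1\!\!\int_0^1\big(1-\kappa(\lambda(x-y))^2\big)dx\,dy\le2\eta .$$
So there are absolute constants $0<c_1\le1\le C_1$ with $c_1\lambda^2\le\eta\le C_1\lambda^2$ for $\lambda\le1$. Put $A_1:=12/c_1$.

*Case 1: $d\le(eC_1A_1)^2\gamma$.* Take $\lambda=2(2N)^{1/d}$. Then $\operatorname{tr}(\Pi T^{\otimes d})\le N(2/\lambda)^d=\frac12$. The integral in (i) is at most $(2/\lambda)^d=1/(2N)$.

*Case 2: $d>(eC_1A_1)^2\gamma$.* Take $\lambda^2=A_1\gamma/d\le1$. Here $\gamma<d$, which forces $k=\ln(eN)<d$, so (i) is trivial. Using $\gamma\le2k$, we get
$$d\eta\ge12\gamma,\qquad\eta\le e^{-1}\sqrt{\gamma/d}\le e^{-b/2}.$$

The eigenvalues of $T^{\otimes d}$ are products of $d$ eigenvalues of $T$. Consider first the products in which fewer than $d\eta/2$ factors differ from the leading eigenvalue. Their sum is the probability that a binomial $(d,\eta)$ variable is below half its mean, which is at most $e^{-d\eta/8}$. Every other product is at most $\eta^{d\eta/2}\le e^{-3\gamma b}\le e^{-3k}$. Thus
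$$\operatorname{tr}(\Pi T^{\otimes d})\le e^{-3/2}+N(eN)^{-3}<\tfrac12.\qquad\square$$

**Proposition 4.2.** *Let $1\le m\le d$ and $0\le\ell\le dN$. For every $N$-node rule there is a $1$-Lipschitz map $F:\Xi\to\mathbb R^m$ such that*
$$P\Big\{\|\nu(F)\|\ge cN^{-1/d}\sqrt{\frac{m+\ell}{\gamma N}}\Big\}\ge\frac45e^{-\ell}.$$

*Proof.* Transport $Q$, $\mu$ and $\nu$ to $\lambda\Xi$, keeping their names. Let $G=(G_1,\dots,G_m)$ consist of independent smooth centered Gaussian fields on $\mathbb R^d$ with covariance $K$.

*Step 1: a local truncation.* Let $\Lambda:=A\sqrt d$, where $A$ is a large absolute constant. For $U\in C^1(\mathbb R^d,\mathbb R^m)$, define $B_U(z):=\|U(z)\|+\|DU(z)\|$ and
$$\zeta_U(y):=\min\Big\{1,\ \inf_z\big[\|y-z\|+(2-B_U(z)/\Lambda)_+\big]\Big\},\qquad W_U:=(1-\zeta_U)U .$$
The definition gives the following facts.

- The function $\zeta_U$ is $1$-Lipschitz and vanishes where $B_U\ge2\Lambda$. Hence $\zeta_UU$ is $2\Lambda$-Lipschitz.
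- The value $\zeta_U(y)$ depends only on $B_U$ in the unit ball about $y$. It equals $1$ if $B_U\le\Lambda$ on that ball.
- We have $\zeta_{-U}=\zeta_U$ and $|\zeta_{U+U'}-\zeta_U|\le\sup B_{U'}/\Lambda$.

Call $y$ *bad* if $B_G>\Lambda/2$ somewhere in the unit ball about $y$. We claim that
$$\rho:=P\{y\text{ is bad}\}\le e^{-cA^2d}.\tag{4.1}$$
The spectral measure of $K$ is the law of a vector $\omega$ with independent, identically distributed, symmetric coordinates of finite fourth moment. Thus $E\langle\omega,u\rangle^4\le C\|u\|^4$. So the first and second derivatives of $G_1$ in unit directions have variance at most $C$.

Consider the processes $\langle w,G(z)\rangle$ and $\langle w,DG(z)u\rangle$, where $w$, $u$ and $z-y$ range over unit balls. Their variances are at most $C$. Their $L^2$ increments are at most $C$ times the Euclidean distance between the indices. By the Sudakov–Fernique inequality, their expected suprema are at most $C\sqrt d$. Gaussian concentration now gives (4.1).

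*Step 2: a shift.* Fix a realization of $Q$, and take $\varphi$ from Lemma 4.1 for its nodes. Then $\nu(\varphi)\ge\frac12$. The norm $\sigma$ of $\nu$ as a functional on $\mathcal H$ therefore satisfies
$$\sigma^2=\iint K\,d\nu\,d\nu\ge\frac1{4N}.$$
Put $\psi:=\sqrt{\ell/N}\,(\varphi,0,\dots,0)$. Its squared Cameron–Martin norm is at most $\ell$. For large $A$, we have $B_\psi\le C\sqrt{\ell/N}\le\Lambda/2$.

The vector $Y:=\nu(G+\psi)$ is Gaussian with covariance $\sigma^2I$, and
$$V^2:=E\|Y\|^2\ge m\sigma^2+\frac\ell{4N}\ge\frac{m+\ell}{4N}.$$
A real Gaussian variable $X$ of any mean satisfies $Ee^{-aX^2}\le(1+2aEX^2)^{-1/2}$ for $a>0$. Multiplying over the coordinates gives $Ee^{-a\|Y\|^2}\le(1+2aV^2)^{-1/2}$. With $a=50^2/(2V^2)$, we obtain
$$P\{\|Y\|\le V/50\}\le\sqrt e/50<1/20.\tag{4.2}$$

*Step 3: the truncation changes little.* For large $N$ we cannot exclude bad nodes, so we need cancellation among them.

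Let $\varpi:=Q+\mu=\nu+2\mu$. By Lemma 4.1(i), $\iint K\,d\varpi\,d\varpi\le25e^d\sigma^2$. Partition $\mathbb R^d$ into cubes $I$ of side $\frac12$. We have $K\ge0$ everywhere and $K\ge c^d$ on each $I\times I$. Each cube is within sup-distance $3$ of at most $15^d$ cubes. Hence
$$(\varpi\otimes\varpi)\{\|x-y\|_\infty\le3\}\le15^d\sum_I\varpi(I)^2\le C^d\sigma^2.\tag{4.3}$$

The vector $W_G(y)$ is odd in $G$, so it has mean zero. It vanishes unless $y$ is bad, so $E\|W_G(y)\|^2\le2m\sqrt\rho$. By locality and the support of $K$, the vectors $W_G(x)$ and $W_G(y)$ are independent when $\|x-y\|_\infty>3$. Since $|\nu|\le\varpi$, (4.3) gives
$$E\|\nu(W_G)\|^2\le2m\sqrt\rho\,C^d\sigma^2\le2C^d\sqrt\rho\,V^2 .$$

Next,
$$W_{G+\psi}-W_G=(1-\zeta_{G+\psi})\psi+(\zeta_G-\zeta_{G+\psi})G .$$
This vanishes except at bad points, where its norm is at most $C\sqrt{\ell/N}\,(1+\|G\|/\Lambda)$. Therefore $E\|\nu(W_{G+\psi}-W_G)\|\le C\sqrt\rho\,V$.

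By (4.1), we can fix the absolute constant $A$ so that $E\|\nu(W_{G+\psi})\|\le V/2000$. Then $\|\nu(W_{G+\psi})\|\le V/100$ with probability at least $19/20$. Together with (4.2), this shows that $G+\psi$ lies in
$$\mathcal E_Q:=\Big\{U:\ \|\nu(\zeta_UU)\|\ge\tfrac1{200}\sqrt{(m+\ell)/N}\Big\}$$
with probability at least $0.9$.

*Step 4: removing the shift.* By the Cameron–Martin formula, the density of the law of $G+\psi$ with respect to that of $G$ has second moment at most $e^\ell$. The Cauchy–Schwarz inequality gives $P\{G\in\mathcal E_Q\}\ge0.81e^{-\ell}$.

This holds for every realization of $Q$, and the law of $G$ does not depend on $Q$. By Fubini's theorem, some fixed $U$ belongs to $\mathcal E_Q$ with probability at least $\frac45e^{-\ell}$ over the rule. Take
$$F(\xi):=\frac{(\zeta_UU)(\lambda\xi)}{2\Lambda\lambda}.$$
This map is $1$-Lipschitz, and $\Lambda\lambda\le CN^{1/d}\sqrt\gamma$. $\square$

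At very high confidence, a different family of integrands gives a stronger bound.

**Proposition 4.3.** *Let $j\in\{1,\dots,d\}$ and $0<u\le j$. For every $N$-node rule there is a $1$-Lipschitz function $F:\Xi\to\mathbb R$ such that*
$$P\big\{|\nu(F)|\ge c\,uN^{-1/j}/\sqrt j\big\}>e^{-(u+4)N}.$$

*Proof.* Map $\Xi$ to the torus $\mathbb R^j/\mathbb Z^j$ by its first $j$ coordinates. This map is $1$-Lipschitz, and we work on the torus.

Let $R$ be the radius of a ball of measure $1/(4N)$. A ball of radius $R$ has measure at most $(2\pi e/j)^{j/2}R^j$, so $R\ge c\sqrt jN^{-1/j}$. Put $R':=Re^{-u/j}$. By scaling within $[-\frac12,\frac12]^j$, a ball of radius $R'$ has measure at least $e^{-u}/(4N)$. Moreover $R-R'\ge Ru/(2j)$.

Choose $\lceil12Ne^u\rceil$ independent uniform centers. A fixed point is farther than $R'$ from all of them with probability at most $e^{-3}$. By Fubini's theorem and Markov's inequality, we can fix distinct centers with the following property: with probability at least $\frac34$, the nodes within distance $R'$ of some center have total weight at least $\frac34$.

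For each set $Z$ of $N$ centers, let
$$F_Z:=\min\{R-R',\ (\operatorname{dist}(\cdot,Z)-R')_+\}.$$
The $R$-neighborhood of $Z$ has measure at most $\frac14$, so $\int F_Z\,d\mu\ge\frac34(R-R')$. On the event above, some $Z$ contains a center within distance $R'$ of each covered node. For this $Z$ we have $\int F_Z\,dQ\le\frac14(R-R')$.

There are at most $(13e^{u+1})^N$ sets $Z$. Hence one fixed $Z$ satisfies $|\nu(F_Z)|\ge\frac12(R-R')$ with probability at least
$$\tfrac34(13e^{u+1})^{-N}>e^{-(u+4)N}.\qquad\square$$

**Theorem 4.4** (Limits of exponential convergence). *Let $1\le n\le2d$, $N\ge n$ and $0\le\beta\le\frac12$. For the problems of Assumption 1.1 and the rules of Definition 1.2, with the notation (1.2),*
$$c\,N^{-2/d}\,\tau\,\frac{b+\tau}{k+b+\tau}\ \le\ (\epsilon^*)^2\ \le\ C\,N^{-2/d}\,\tau\,\frac{b+b\tau}{k+b+b\tau}.$$
*The upper bound is attained with equal weights. If $n=2d$, the lower bound remains true for the subclass in which $S=\mathbb R^n$, $f(x,\xi)=2x-(\xi,0)$, and $g$ is a Lipschitz $C^\infty$ function with $0\preceq\nabla^2g\preceq I$.*

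*Proof.* *Upper bound.* If $\tau=d$, use the centers of $\lfloor N^{1/d}\rfloor^d$ equal cubes. Proposition 2.1 gives the deterministic error $C\sqrt dN^{-1/d}$. This suffices because $k\le d$.

If $\tau<d$, apply Theorem 3.3 with $\ell=2n+\ln(1/\beta)\le2\tau N$. Apply it to the functions $\langle w,F\rangle$, where $F$ comes from Proposition 2.1 and $w$ runs through a $\frac12$-net of the unit sphere with at most $5^n$ points. We obtain $\epsilon^*\le CN^{-1/d}\Psi(\tau)$. Finally,
$$\Psi(\tau)^2\le2\tau\min\Big\{1,\frac{b+b\tau}k\Big\}\le4\tau\,\frac{b+b\tau}{k+b+b\tau}.$$

*Lower bound.* By Proposition 2.2, a lower bound for the cubature error of maps into $\mathbb R^m$, $m=\min\{n,d\}$, transfers to the ERM solution. For the subclass we use part (ii), with $\delta$ a small fraction of that bound.

Apply Proposition 4.2 with $\ell=\min\{dN,\frac12\ln(1/\beta)\}$. Then $\frac45e^{-\ell}>\beta$ and $(m+\ell)/N\ge\tau/2$. Since $1/\gamma=b/(k+b)$,
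$$(\epsilon^*)^2\ge cN^{-2/d}\,\tau\,\frac b{k+b}.\tag{4.4}$$
This proves the claim when $\tau\le10$.

If $\tau>10$, apply Proposition 4.3 with $u=\tau/2$ and $j=\min\{d,\lceil k+\tau\rceil\}$. Since $N\ge n$, we have $(u+4)N\le(\tau-1)N\le\ln(1/\beta)$. Either $j=d$ or $j\ge\ln(eN)$, so $N^{-1/j}\ge N^{-1/d}/e$. Hence
$$(\epsilon^*)^2\ge cN^{-2/d}\,\tau\,\frac\tau{k+\tau}.\tag{4.5}$$
Averaging (4.4) and (4.5) completes the proof. $\square$

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, the following hold.*

(i) *If $N\ge e^d$, then $\epsilon^*\asymp d^{-1/2}N^{-1/d}(\sqrt\tau+\tau)$.*

(ii) *If $\beta\ge e^{-N}$, then $\epsilon^*\asymp N^{-1/d}\sqrt{(n+\ln(1/\beta))/(\gamma N)}$.*

(iii) *If $N\le d^A$ for a fixed $A$, then $c_A\sqrt\tau\le\epsilon^*\le C\sqrt\tau$, where $c_A>0$ depends only on $A$. Independent uniform sampling attains this order.*

*Proof.* In (i) we have $k=d$ and $b=1$. In (ii) we have $(n+\ln(1/\beta))/N\le2$. In (iii), both $k/b$ and $N^{1/d}$ are bounded in terms of $A$, so (4.4) gives the lower bound. The upper bound for independent sampling follows from (3.3), the net argument and the trivial estimate $\|\nu(F)\|\le\sqrt d$. $\square$

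**Remark 4.6.** Corollary 4.5 shows how far [3, Theorem 4.4 and Remark 4.5] can be improved on this class. By (iii), among sample sizes polynomial in $d$, no rule improves on the Monte Carlo error by more than a constant factor.

For $N\ge e^d$, write the tolerance as $\epsilon=u\,d^{-1/2}N^{-1/d}$. Inverting (i), the best worst-case failure probability is
$$\exp\big(-\Theta(N\min\{u^2,u\})\big)\qquad\text{for }C\sqrt{n/N}\le u\le cd,$$
and it is zero for $u\ge Cd$.

The ratio of the two fractions in Theorem 4.4 is at most $\min\{b,\ 1+\tau,\ 1+k/(b+\tau)\}$. Thus the order of $\epsilon^*$ is undetermined only when $N$ is superpolynomial but subexponential in $d$ and $1\ll\tau\ll\ln N$. There the gap is at most a factor $C\sqrt{\ln(ed)}$, and we have not closed it.
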